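\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Du}{D_{\mathrm{unif}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Optimal Statistical Query Complexity\\ of Learning Stabilizer States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
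We determine how many statistical queries are needed to PAC-learn an $n$-qubit stabilizer state under uniformly random Pauli measurements. At tolerance $2^{s-3n/2}$, where $0\le s\le n/2-4$, the answer is $2^{s^2\pm O(s+\log n)}$. The $2^{\Omega(n^2)}$ lower bound of Gollakota and Liang therefore holds at tolerance $2^{-cn}$ exactly when $c<3/2$, and we obtain the leading constant in its exponent. We also show that, for the hardest distribution on Pauli measurements, learning to error $\epsilon$ at tolerance $\epsilon/8$ takes $(1/\epsilon)^{\Theta(n)}$ queries. At inverse-polynomial error this is $2^{\Theta(n\log n)}$, which answers their question of whether the $2^n$ bound inherited from parities can be exceeded. The main tool is a sharp tail bound for Pauli statistics of a random quadratic phase state.
\end{abstract}

\section{Introduction}

Predicting how a quantum state responds to typical measurements can take far less data than reconstructing it. In Aaronson's PAC model \cite{Aar}, the learner sees the outcomes of measurements drawn from a distribution $D$, and must predict further measurements from $D$ with squared loss at most $\epsilon$. Rocchetto \cite{Roc} solved this problem efficiently for stabilizer states and Pauli measurements, given noiseless data.

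To study the effect of noise, Gollakota and Liang \cite{GL} brought Kearns's statistical query (SQ) model \cite{Kea} to this setting. An SQ learner sees only averages of bounded functions of the measurement and its outcome, each correct up to a tolerance $\tau$. Their main theorem is a $2^{\Omega(n^2)}$ query lower bound under the uniform distribution $\Du$ on Pauli measurements, at exponentially small error and tolerance. At constant error they prove a $2^{\Omega(n)}$ bound by embedding parities.

The proof of their main theorem bounds a statistical dimension at threshold $\tau^2=2^{-n}$, and so applies to $\tau\ge2^{-n/2}$. Under $\Du$, however, any oracle of tolerance at least $2^{-n}$ may answer as though the state were maximally mixed. Queries are guaranteed to carry information only below that scale. Our main result gives the query complexity there. Write $Q_D(\epsilon,\tau)$ for the number of queries needed to learn $n$-qubit stabilizer states.

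\begin{theorem}\label{thm:main}
Let $0\le\epsilon\le2^{-n-1}$ and $\tau=2^{s-3n/2}$, where $0\le s\le n/2-4$. Then
\[
\tfrac13\,2^{s^2-13s}-1\ \le\ Q_{\Du}(\epsilon,\tau)\ \le\ O(n^2)\,2^{s^2+11s}.
\]
In particular, for $1<c<3/2$ the query complexity at tolerance $2^{-cn}$ is $2^{(3/2-c)^2n^2\pm O(n)}$.
\end{theorem}

At $\tau=2^{-n-4}$ the complexity is $2^{n^2/4\pm O(n)}$, about the square root of the number of stabilizer states. At $\tau=2^{-3n/2}$ it is $O(n^2)$.\footnote{The introduction of \cite{GL} quotes the tolerance as $2^{-O(n^2)}$, while the formal statement has $2^{-O(n)}$. Theorem~\ref{thm:main} shows that no superpolynomial query lower bound holds at or below $2^{-3n/2}$.}

Under $\Du$ the maximally mixed state already has loss below $2^{-n}$. Gollakota and Liang ask whether a lower bound beyond $2^n$ is possible when its loss is only polynomially small. We show that it is, and find the right order of the exponent at every accuracy.

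\begin{theorem}\label{thm:eps}
Let $n$ be sufficiently large and $2^{-n}\le\epsilon\le1/4$. Over distributions $D$ on Pauli measurements,
\[
\max_D\,Q_D(\epsilon,\epsilon/8)=(1/\epsilon)^{\Theta(n)}.
\]
More generally, for every $0<\tau\le\epsilon/8$ some $D$ has $\log Q_D(\epsilon,\tau)=\Omega\big(n\log(1/\epsilon)/\log(\epsilon/\tau)\big)$. The implied constants are absolute.
\end{theorem}

Thus $2^{\omega(n)}$ queries can be necessary whenever $\epsilon=o(1)$ and $\tau=\epsilon^{1+o(1)}$. Some condition of this kind on the tolerance is unavoidable.

\begin{theorem}\label{thm:collapse}
For every distribution $D$ on Pauli measurements and $0<\epsilon\le1$, we have $Q_D(\epsilon,\epsilon^2/64)\le2^{n+3}/\epsilon$.
\end{theorem}

(The lower bounds appear as Corollary~\ref{cor:unif} and Theorem~\ref{thm:block}, and the upper bounds as Theorems~\ref{thm:learnunif}, \ref{thm:cover} and~\ref{thm:greedy}.)

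These results show how far the analogy with parities goes. At tolerance $\epsilon^2/64$, stabilizer states cost at most an $O(1/\epsilon)$ factor more than testing all $2^n$ parities. At tolerance $\epsilon/8$, the exponent can be larger by a factor of order $\log(1/\epsilon)$.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the model and reduces SQ lower bounds to tail bounds.
\item Section~\ref{sec:tail}, the technical core, proves the tail bound.
\item Section~\ref{sec:lower} derives the two lower bounds.
\item Section~\ref{sec:upper} gives the three learners.
\end{itemize}

\subsection{Related work}

The closest result is due to Gavinsky \cite{Gav}, who separated quantum from classical one-way communication for a total function. His Proposition~3.1 bounds the $t$-th moment of what is essentially our statistic $2^{-n/2}\Xi_g$ by $2^{2t^2-nt/10}$, for even $t$. He does not consider learning, but his estimate can be combined with Lemma~\ref{lem:sq} below. At tolerance $2^{-cn}$ it gives the exponent $(11/10-c)^2n^2/8-O(n)$ for $1<c<11/10$, and nothing for $c\ge11/10$. We improve the moment bound to $2^{t^2/4-nt/2+O(t)}$, and Theorem~\ref{thm:main} needs both of the new coefficients. His estimate would suffice, with other constants, as the input to our block construction for Theorem~\ref{thm:eps}.

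Gavinsky expands the moment over self-orthogonal codes and bounds the terms in absolute value. Related expansions describe the Clifford commutant \cite{GNW} and underlie lower bounds for stabilizer testing \cite{AS}. We instead bound the norm of a multiplication operator on functions of low degree. Grading characters by a notion of rank, and then restricting along subspaces, is in the spirit of the work of Ellis, Kindler and Lifshitz \cite{EKL} on spaces of linear maps.

Quadratic classical lower bounds for other stabilizer tasks are known for memory \cite{KWB} and for one-way communication \cite{ADGG}. Lower bounds for \emph{quantum} statistical queries, where the learner chooses the observable, appear in \cite{AHS,Nie}. That oracle is stronger than the one considered here.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and terminology.}
Logarithms are base two, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Let $\cP_n=\pm\{I,X,Y,Z\}^{\otimes n}$, and identify $P\in\cP_n$ with the measurement $(I+P)/2$. Sums indexed by $W$ run over the unsigned Pauli operators. The \emph{shift} of $P$ is the vector $a\in\F^n$ for which $P\ket x$ is proportional to $\ket{x+a}$. There are $2^n\prod_{j=1}^n(2^j+1)\le2.4\cdot2^{n(n+3)/2}$ pure stabilizer states \cite{AG}.

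For a state $\rho$, put $f_\rho(P)=\Tr(P\rho)$. If $\rho$ has stabilizer group $\cG$, then $f_\rho$ is $1$ on $\cG$, $-1$ on $-\cG$, and $0$ elsewhere. Let $u_\rho=f_\rho-f_{I/2^n}$. This function vanishes at $\pm I$ and equals $f_\rho$ elsewhere. We write $\inn{g,g'}_D=\ex_{P\sim D}[g(P)g'(P)]$ and $\|g\|_D^2=\inn{g,g}_D$.

\subsection{The learning model}

\begin{definition}[SQ learning, following \cite{GL}]
A query is a function $\varphi:\cP_n\times\{\pm1\}\to[-1,1]$. An oracle of tolerance $\tau$ for $\rho$ returns a number within $\tau$ of $\ex\varphi(P,y)$, where $P\sim D$ and $y\in\{\pm1\}$ has conditional mean $f_\rho(P)$. A learner succeeds if it outputs a state $\sigma$ with $\|f_\sigma-f_\rho\|_D^2\le\epsilon$. We let $Q_D(\epsilon,\tau)$ be the least number of queries with which some learner succeeds with probability at least $2/3$, for every stabilizer state and every such oracle.
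\end{definition}

The learner knows $D$ and may be adaptive, randomized and computationally unbounded. To \emph{query $g$} means to ask $\varphi(P,y)=yg(P)$, whose mean is $\inn{g,f_\rho}_D$.

\subsection{SQ lower bounds from tail bounds}

We use the standard comparison with a reference distribution; see Feldman \cite{Fel} for the general theory.

\begin{lemma}\label{lem:sq}
Let $\rho$ be a random stabilizer state that always satisfies $\|u_\rho\|_D^2>\epsilon+2\tau$. Suppose that $\Pr[|\inn{g,u_\rho}_D|>\tau]\le\delta$ for every $g:\cP_n\to[-1,1]$. Then $Q_D(\epsilon,\tau)\ge\frac{2}{3\delta}-1$.
\end{lemma}

\begin{proof}
Each query has the form $\varphi_0(P)+yg(P)$ with $|g|\le1$, and its means under $\rho$ and $I/2^n$ differ by $\inn{g,u_\rho}_D$. Let the oracle return the mean under $I/2^n$ whenever this is allowed, and the true mean otherwise.

Fix the coins of a $Q$-query learner and run it on the answers for $I/2^n$. This determines functions $g_1,\dots,g_Q$ and an output $\sigma$. Except with probability $(Q+1)\delta$, each of $g_1,\dots,g_Q,u_\sigma$ has inner product at most $\tau$ in absolute value with $u_\rho$. In that event the learner also outputs $\sigma$ on $\rho$, and its loss is $\|u_\sigma-u_\rho\|_D^2\ge\|u_\rho\|_D^2-2\tau>\epsilon$. Averaging over the coins gives $(Q+1)\delta\ge2/3$.
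\end{proof}

\subsection{Quadratic phase states}

Let $q(x)=\sum_{i\le j}q_{ij}x_ix_j$ have independent uniform coefficients in $\F$, and put
\[
\ket{\psi_q}=2^{-n/2}\sum_{x\in\F^n}(-1)^{q(x)}\ket x .
\]
The derivative $\partial_aq(x)=q(x+a)+q(x)$ is affine in $x$ and invariant under $x\mapsto x+a$. Hence
\[
P_a(q):\ \ket x\mapsto(-1)^{\partial_aq(x)}\ket{x+a}
\]
is a real element of $\cP_n$ with shift $a$. These operators fix $\ket{\psi_q}$ and satisfy $P_aP_b=P_{a+b}$, so they form its stabilizer group. For a subspace $V\le\F^n$, let $\Lambda_V=|V|^{-1}\sum_{a\in V}P_a(q)$ be the projector onto the space fixed by the $P_a$ with $a\in V$.

\section{A sharp tail bound for Pauli statistics}\label{sec:tail}

Throughout this section $g:\cP_n\to[-1,1]$ is \emph{odd}, meaning that $g(-P)=-g(P)$. We study
\[
\Xi_g=2^{-n/2}\sum_{a\ne0}m_a,\qquad\text{where } m_a(q)=g(P_a(q)).
\]
Functions of $q$ are real, with inner product $\inn{F,F'}=\ex_q[FF']$ and norm $\|F\|$. The Hermitian matrix $A=2^{-n}\sum_Wg(W)W$ satisfies
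\begin{equation}\label{eq:A}
g(P)=\Tr(AP),\qquad \Tr A^2\le2^n,\qquad m_a(q)=\sum_x\bra xA\ket{x+a}\,(-1)^{\partial_aq(x)}.
\end{equation}
We will define a notion of degree for which $\Xi_g$ has degree at most one. We then show that multiplying a function of degree $d$ by $\Xi_g$ increases its norm by a factor $O(2^d)$.

\subsection{Covers and degree}

The characters of the group of polynomials $q$ are $\chi_S(q)=(-1)^{\sum_{i\le j}q_{ij}S_{ij}}$, indexed by symmetric matrices $S\in\F^{n\times n}$. Since $\chi_{xx^T}(q)=(-1)^{q(x)}$, equation \eqref{eq:A} shows that $m_a$ involves only characters indexed by matrices
\begin{equation}\label{eq:move}
aa^T+ax^T+xa^T,\qquad x\in\F^n .
\end{equation}
Each of these has diagonal $a$ and, as a bilinear form, vanishes on $a^\perp\times a^\perp$.

\begin{definition}
A subspace $V\le\F^n$ \emph{covers} $S$ if $u^TSu'=0$ for all $u,u'\in V^\perp$. The \emph{degree} of $S$ is the least dimension of a cover, and covers of this dimension are called \emph{minimum}. A function has degree at most $d$ if it is a combination of characters $\chi_S$ with $\deg S\le d$.
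\end{definition}

If $V$ covers $S$ and $V'$ covers $S'$, then $V+V'$ covers $S+S'$. Hence $\Xi_g^d$ has degree at most $d$.

Let $E_V$ denote conditional expectation given $(\partial_aq)_{a\in V}$. It averages over the addition of polynomials invariant under translation by $V$. These are spanned by the products $(u\cdot x)(u'\cdot x)$ with $u,u'\in V^\perp$, on which $\chi_S$ takes the value $(-1)^{u^TSu'}$. So $E_V\chi_S=\chi_S$ if $V$ covers $S$, and $E_V\chi_S=0$ otherwise.

\begin{lemma}\label{lem:covers}
Let $S$ have degree $d$ and diagonal $v\in\F^n$.
\begin{enumerate}
\item[(i)] Every cover contains $v$ and contains a minimum cover.
\item[(ii)] The union of the minimum covers has at most $4^d$ elements.
\item[(iii)] If $v\ne0$, then $1\le d\le(n+1)/2$ and there are $N_d=\prod_{j=1}^{d-1}(2^j+1)$ minimum covers.
\item[(iv)] A subspace $K$ of dimension $d+1$ contains at most three minimum covers.
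\item[(v)] If $a$ lies in no minimum cover, then every cover $K\ni a$ of dimension $d+1$ contains exactly one minimum cover.
\end{enumerate}
\end{lemma}

\begin{proof}
Covers are the annihilators of totally isotropic subspaces. Since $u^TSu=v\cdot u$, every totally isotropic subspace lies in $v^\perp$, where $S$ is alternating. Let $R$ be the radical of this restriction, so that $v^\perp/R$ is a symplectic space, of dimension $2e$ say. The maximal totally isotropic subspaces are the preimages of its $\prod_{j=1}^e(2^j+1)$ Lagrangian subspaces, and all have the same dimension. This proves (i). It also gives $d=e$ if $v=0$ and $d=e+1$ otherwise. All minimum covers lie in $R^\perp$, whose dimension is $2d$ or $2d-1$ respectively. This proves (ii) and (iii).

If $K$ contains a minimum cover, then the image of $K^\perp$ in $v^\perp/R$ is isotropic of dimension at least $e-1$. It therefore lies in at most three Lagrangians, proving (iv).

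For (v), existence follows from (i). Suppose that two distinct minimum covers in $K$ have annihilators $K^\perp+\inn u$ and $K^\perp+\inn{u'}$. Neither cover contains $a$, so $a\cdot u=a\cdot u'=1$. Then $K^\perp+\inn{u+u'}$ is totally isotropic, has the same dimension, and is orthogonal to $a$. Its annihilator is a minimum cover containing $a$, a contradiction.
\end{proof}

\subsection{An estimate for adjacent subspaces}

Call two $d$-dimensional subspaces \emph{adjacent} if their intersection has dimension $d-1$. The next lemma will control the part of multiplication by $\Xi_g$ that is not handled by Cauchy--Schwarz alone.

\begin{lemma}\label{lem:adjacent}
Let $1\le d\le(n+1)/2$. For each $d$-dimensional $V$, let $F_V$ and $F'_V$ be functions in the range of $E_V$. Suppose that $\sum_V\|F_V\|^2\le N$ and $\sum_V\|F'_V\|^2\le N$. Then
\[
\Bigg|\sum_{(V,V')\ \mathrm{adjacent}}\ \ \sum_{a\in(V+V')\setminus(V\cup V')}\ex\big[F_V\,m_a\,F'_{V'}\big]\Bigg|\le40\,N\,2^{d+n/2}.
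\]
\end{lemma}

\begin{proof}
We group the terms by $U=V\cap V'$.

\emph{Step 1: conditioning.}
Fix $U$, put $h=n-d+1$, and identify $\F^n/U$ with $\F^h$. Condition on $(\partial_aq)_{a\in U}$ and fix a polynomial $q_0$ with these derivatives. Then $q=q_0+q'$, where $q'$ is a uniform quadratic polynomial on the quotient with $q'(0)=0$. Define an isometry by
\[
J\ket b=|U|^{-1/2}\sum_{x\in b}(-1)^{q_0(x)}\ket x\qquad(b\in\F^n/U).
\]
It satisfies $JJ^\dagger=\Lambda_U$, and $P_a(q)J=JP_b(q')$ for $a\in b$. Set
\[
B=J^\dagger AJ,\qquad \alpha_U=\|B\|_{\rm F}^2,\qquad \Sigma=J^\dagger A^2J,\qquad \omega_U=\Tr\Sigma=\Tr(\Lambda_UA^2)\ge\alpha_U .
\]
The map $J$ appends qubits in the state $\ket+$ and applies a Clifford unitary. So for $P\in\cP_h$ the matrix $JPJ^\dagger$ is an average of elements of $\cP_n$, and
\begin{equation}\label{eq:flat}
|\Tr(BP)|\le1 .
\end{equation}
Also $\sum_{a\in b}m_a=2^{d-1}\Tr(BP_b(q'))$ for each nonzero coset $b$.

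Let $\cR$ be the set of real elements of $\cP_h$ with nonzero shift. For $b\ne0$, the operator $P_b(q')$ is uniform among the $2^h$ elements of $\cR$ with shift $b$. For distinct nonzero $b,b'$, the pair $(P_b(q'),P_{b'}(q'))$ is uniform among the $2^{2h-1}$ commuting pairs with these shifts. To see this, change basis so that $b=e_1$ and $b'=e_2$. The two derivatives then have independent coefficients, except that they share $q'_{12}$. This one constraint says exactly that the operators commute.

The subspaces $V\supset U$ are the sets $U\cup b$ with $b\ne0$. Under our conditioning $F_{U\cup b}$ depends only on $P_b(q')$. We may therefore write $F_{U\cup b}=f(P_b(q'))$ for a single function $f:\cR\to\mathbb R$, and likewise define $f'$. Put
\[
|f|_1=2^{-h}\sum_{P\in\cR}|f(P)|,\qquad |f|_2^2=2^{-h}\sum_{P\in\cR}f(P)^2=\sum_{V\supset U}E_U[F_V^2].
\]
For $V=U\cup b$ and $V'=U\cup b'$, the vector $a$ ranges over the coset $b+b'$. The conditional expectation of the terms belonging to $U$ is thus $2^d\,\Gamma(f,f')$, where
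\[
\Gamma(f,f')=4^{-h}\sum_{\substack{P,P'\in\cR\text{ commuting,}\\ \text{with distinct shifts}}}f(P)f'(P')\Tr(BPP').
\]
If $\alpha_U=0$ this vanishes, and we omit such cases from now on.

\emph{Step 2: three bounds on $\Gamma$.}
Let $B^\circ$ be $B$ with its diagonal set to zero, and let $M_f=2^{-h}\sum_Pf(P)P$. Pauli operators either commute or anticommute, and $PP'$ is diagonal exactly when the shifts agree. Hence
\[
\Gamma(f,f')=\tfrac12\Tr\big(B^\circ(M_fM_{f'}+M_{f'}M_f)\big).
\]
We have $\|M_f\|_{\rm F}\le\sqrt2\,|f|_2$ and $\|M_f\|_{\rm op}\le|f|_1$. These give the first two of the following bounds, and \eqref{eq:flat} gives the third:
\begin{equation}\label{eq:three}
|\Gamma(f,f')|\le\min\Big\{2\sqrt{\alpha_U}\,|f|_2|f'|_2,\ \ \sqrt{2\alpha_U}\,|f|_1|f'|_2,\ \ |f|_1|f'|_1\Big\}.
\end{equation}
Note that $\Gamma$ is symmetric in its arguments.

\emph{Step 3: splitting $\cR$.}
Call $P\in\cR$ \emph{central} if $\Tr(BPBP)>\alpha_U/2$. Call a noncentral $P$ \emph{heavy} if $\Tr(P\Sigma)>\omega_U/2$, and \emph{light} otherwise.

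We have $\Tr(BPBP)=2^{-h}\sum_W\pm\Tr(BW)^2$, where the sign records whether $W$ commutes with $P$. Parseval's identity on $\F^{2h}$ and \eqref{eq:flat} give
\[
\sum_W\Tr(BWBW)^2=\sum_W\Tr(BW)^4\le\sum_W\Tr(BW)^2=2^h\alpha_U .
\]
Counting both signs, at most $8\cdot2^h/\alpha_U$ elements are central. Since $\Sigma$ is positive semidefinite, $\sum_W\Tr(W\Sigma)^2=2^h\Tr\Sigma^2\le2^h\omega_U^2$. Only one of $\pm W$ can be heavy, so at most $4\cdot2^h$ elements are heavy.

Split $f=f_{\rm C}+f_{\rm H}+f_{\rm L}$ according to the three classes, and let $f_{\rm N}=f_{\rm H}+f_{\rm L}$. Do the same for $f'$. By Cauchy--Schwarz, $|f_{\rm C}|_1\le\sqrt{8/\alpha_U}\,|f|_2$ and $|f_{\rm H}|_1\le2|f|_2$. Now expand
\[
\Gamma(f,f')=\Gamma(f_{\rm C},f')+\Gamma(f_{\rm N},f'_{\rm C})+\Gamma(f_{\rm H},f'_{\rm H})+\Gamma(f_{\rm N},f'_{\rm L})+\Gamma(f_{\rm L},f'_{\rm H}).
\]
Apply the second bound of \eqref{eq:three} to the first two terms, the third bound to the third term, and the first bound to the last two. This yields
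\begin{equation}\label{eq:split}
|\Gamma(f,f')|\le12\,|f|_2|f'|_2+2\sqrt{\alpha_U}\,\big(|f_{\rm N}|_2|f'_{\rm L}|_2+|f_{\rm L}|_2|f'_{\rm N}|_2\big).
\end{equation}

\emph{Step 4: summing over $U$.}
Fix $q$ and $V$, and let $U$ range over the $2^d-1$ hyperplanes of $V$. The projectors $\Lambda'_U=\Lambda_U-\Lambda_V$ are mutually orthogonal, because they belong to distinct characters of the group $\{P_a:a\in V\}$. For each $U$, let $P\in\cR$ be the operator $P_b(q')$ with $V=U\cup b$. Then
\[
\Lambda_V=J\tfrac{I+P}2J^\dagger,\qquad\Lambda'_U=J\tfrac{I-P}2J^\dagger .
\]

If $P$ is noncentral, then $\alpha_U/2\le\alpha_U-\Tr(BPBP)=4\|\Lambda_VA\Lambda'_U\|_{\rm F}^2$. Moreover $\sum_U\|\Lambda_VA\Lambda'_U\|_{\rm F}^2\le\Tr(\Lambda_VA^2)$, and this trace is at most every $\omega_U$. If $P$ is light, then $\Tr(\Lambda'_UA^2)=(\omega_U-\Tr(P\Sigma))/2\ge\omega_U/4$. Therefore
\[
\sum_{U:\ P\text{ noncentral}}\frac{\alpha_U}{\omega_U}\le8,\qquad\qquad \sum_{U:\ P\text{ light}}\omega_U\le4\Tr A^2\le4\cdot2^n .
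\]
Multiply these inequalities, and the count of hyperplanes, by $F_V(q)^2$. Averaging over $q$ and summing over $V$ gives
\[
\sum_U\ex\Big[\frac{\alpha_U}{\omega_U}|f_{\rm N}|_2^2\Big]\le8N,\qquad
\sum_U\ex\big[\omega_U|f_{\rm L}|_2^2\big]\le4\cdot2^nN,\qquad
\sum_U\ex|f|_2^2\le2^dN ,
\]
where $U$ now ranges over all subspaces of dimension $d-1$. The same bounds hold for $f'$. By \eqref{eq:split} and Cauchy--Schwarz,
\[
\sum_U\ex|\Gamma(f,f')|\le12\cdot2^dN+4\sqrt{32\cdot2^n}\,N\le28\sqrt2\cdot2^{n/2}N ,
\]
using $2^d\le\sqrt2\cdot2^{n/2}$. Multiplying by $2^d$ finishes the proof, since $28\sqrt2<40$.
\end{proof}

\subsection{Moments and tails}

\begin{proposition}\label{prop:mult}
If $F$ and $F'$ have degree at most $d$, then $|\inn{F',\Xi_gF}|\le48\cdot2^d\,\|F\|\,\|F'\|$.
\end{proposition}

\begin{proof}
Assume $\|F\|=\|F'\|=1$. For $a\ne0$, let $\Pi_a$ project onto the span of those $\chi_S$ for which $a$ lies in a minimum cover of $S$. Let $\bar\Pi_a=1-\Pi_a$. Lemma~\ref{lem:covers}(ii) gives $\sum_a\|\Pi_aF\|^2\le4^d$, so
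\begin{equation}\label{eq:Pi}
\sum_{a\ne0}\|\Pi_aF\|\le2^{d+n/2},
\end{equation}
and likewise for $F'$. Put $\Theta=\sum_{a\ne0}\bar\Pi_am_a\bar\Pi_a$, with $m_a$ acting by multiplication. Since $|m_a|\le1$,
\[
\big|2^{n/2}\inn{F',\Xi_gF}-\inn{F',\Theta F}\big|\le\sum_{a\ne0}\big(\|\Pi_aF\|+\|\Pi_aF'\|\big)\le2\cdot2^{d+n/2}.
\]
It remains to prove $|\inn{F',\Theta F}|\le46\cdot2^{d+n/2}$.

Suppose $\inn{\chi_{S'},m_a\chi_S}\ne0$. By \eqref{eq:move}, the diagonals of $S$ and $S'$ sum to $a$, and the two matrices have the same covers containing $a$. Suppose also that $a$ lies in no minimum cover of either. The smallest cover containing $a$ then has dimension $\deg S+1=\deg S'+1$. By Lemma~\ref{lem:covers}(i) neither diagonal equals $a$, so neither is zero.

Let $\cL_j$ be the span of the characters of degree exactly $j$ with nonzero diagonal. We have shown that $\Theta$ preserves each $\cL_j$ and kills the characters with zero diagonal. Since the desired bound increases with $d$, it suffices to prove it for unit vectors $F,F'\in\cL_d$. Write $N=N_d$.

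For $a\ne0$ and a subspace $K\ni a$ of dimension $d+1$, define
\[
T_{K,a}=\sum_{V:\ V\oplus\inn a=K}E_V,\qquad\qquad
\cB_a(F,F')=\sum_{K\ni a}\inn{T_{K,a}F',\,m_aT_{K,a}F}.
\]
The eigenvalue of $T_{K,a}$ on $\chi_S\in\cL_d$ counts the minimum covers that lie in $K$ and avoid $a$. By Lemma~\ref{lem:covers}(iii) and (iv), these eigenvalues are at most $3$ and their sum over $K$ is at most $N$. By Cauchy--Schwarz, the bilinear form $\cB_a$ has norm at most $3N$ on $\cL_d$.

If $\Pi_a\chi_S=0$, Lemma~\ref{lem:covers}(v) shows that the eigenvalue is $1$ when $K$ covers $S$ and $0$ otherwise. Exactly $N$ subspaces $K$ have eigenvalue $1$. Matrices connected by $m_a$ have the same such $K$, so
\[
\cB_a(\bar\Pi_aF,\bar\Pi_aF')=N\inn{\bar\Pi_aF',\,m_a\bar\Pi_aF}.
\]
Combining this with the norm bound and \eqref{eq:Pi}, we get
\begin{equation}\label{eq:compare}
\Big|N\inn{F',\Theta F}-\sum_{a\ne0}\cB_a(F,F')\Big|\le6N\,2^{d+n/2}.
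\end{equation}

Finally, expand $\sum_a\cB_a(F,F')$ into terms $\ex[(E_VF)\,m_a\,(E_{V'}F')]$. Those with $V=V'$ vanish. Indeed $a\notin V$, so $E_Vm_a=0$ by \eqref{eq:move} and Lemma~\ref{lem:covers}(i). The remaining terms form exactly the sum in Lemma~\ref{lem:adjacent}, with $F_V=E_VF$ and $F'_V=E_VF'$. Lemma~\ref{lem:covers}(iii) gives $\sum_V\|F_V\|^2=\sum_V\|F'_V\|^2=N$ and $d\le(n+1)/2$. So $|\sum_a\cB_a(F,F')|\le40N2^{d+n/2}$, and \eqref{eq:compare} completes the proof.
\end{proof}

\begin{theorem}\label{thm:tail}
For every odd $g:\cP_n\to[-1,1]$, every integer $d\ge0$ and every real $s\ge0$,
\[
\ex\,\Xi_g^{2d}\le2^{d^2+13d}\qquad\text{and}\qquad\Pr\big[|\Xi_g|>2^s\big]\le2^{1+13s-s^2}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mult} with $F=\Xi_g^{j-1}$ and $F'=\Xi_g^j$ gives $\|\Xi_g^j\|\le2^{j+6}\|\Xi_g^{j-1}\|$. Iterating for $j=1,\dots,d$ and squaring proves the moment bound. With $d=\lfloor s\rfloor$, Markov's inequality bounds the logarithm of the tail probability by $d^2+13d-2ds=(s-d)^2+13d-s^2\le1+13s-s^2$.
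\end{proof}

\section{Lower bounds on learning stabilizer states}\label{sec:lower}

\subsection{Uniform Pauli measurements}

\begin{corollary}\label{cor:unif}
Under the hypotheses of Theorem~\ref{thm:main}, $Q_{\Du}(\epsilon,\tau)\ge\frac13\,2^{s^2-13s}-1$.
\end{corollary}

\begin{proof}
Let $\rho=\ket{\psi_q}\bra{\psi_q}$. The hypotheses force $n\ge8$, so
\[
\|u_\rho\|_{\Du}^2=2^{-n}-4^{-n}>\tfrac58\,2^{-n}\ge\epsilon+2\tau .
\]
Given $g:\cP_n\to[-1,1]$, let $g'(P)=(g(P)-g(-P))/2$ be its odd part. Then $\inn{g,u_\rho}_{\Du}=2^{-3n/2}\,\Xi_{g'}$. Apply Theorem~\ref{thm:tail} and Lemma~\ref{lem:sq}.
\end{proof}

\subsection{Lower bounds at every accuracy}

To make the norms larger, we place independent phase states on small blocks and measure only a few blocks at a time. Reporting only the product of their outcomes lowers the tolerance that we can handle. The following lemma controls such products.

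\begin{lemma}\label{lem:tensor}
Let $v_1,\dots,v_w$ be independent random vectors in $\mathbb R^L$, and let $t>0$. Suppose that $\ex|v_j\cdot z|^t\le\theta\|z\|_\infty^t$ for all $j$ and all $z\in\mathbb R^L$. Then every $G:[L]^w\to[-1,1]$ satisfies
\[
\ex\Big|\sum_{i_1,\dots,i_w}G(i_1,\dots,i_w)\,v_1(i_1)\cdots v_w(i_w)\Big|^t\le(L\theta)^w .
\]
\end{lemma}

\begin{proof}
The case $w=0$ is trivial. Otherwise write the sum as $v_1\cdot z$, where $z$ depends only on $v_2,\dots,v_w$. Its $t$-th absolute moment is at most $\theta\sum_i\ex|z(i)|^t$. Each $z(i)$ is a sum of the same kind with $w-1$ factors, so induction applies.
\end{proof}

\begin{theorem}\label{thm:block}
There is an absolute $c>0$ such that, for all sufficiently large $n$, all $2^{-n}\le\epsilon\le1/4$ and all $0<\tau\le\epsilon/8$, some distribution $D$ on $\cP_n$ has
\[
\log Q_D(\epsilon,\tau)\ge c\,n\,\frac{\log(1/\epsilon)}{\log(\epsilon/\tau)} .
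\]
\end{theorem}

\begin{proof}
Put $\ell=\log(1/\epsilon)$ and $\kappa=\log(\epsilon/\tau)\ge3$.

If $\ell/\kappa<7200$, the parity embedding of \cite{GL} suffices. Let $D$ be uniform on $\{I,Z\}^{\otimes n}$ and let $\rho$ be a random computational basis state. Then $\|u_\rho\|_D^2=1-2^{-n}$. By Parseval's identity, at most $2^{10}$ of these states have $|\inn{g,u_\rho}_D|>1/32$. Lemma~\ref{lem:sq} gives $Q_D(\epsilon,\tau)\ge Q_D(1/4,1/32)\ge\frac23\,2^{n-10}-1$.

\emph{The construction.}
Now assume $\ell/\kappa\ge7200$, and set
\[
w=\lceil\kappa\rceil+1,\qquad k=\Big\lfloor\frac{\ell}{2w}\Big\rfloor,\qquad b=\Big\lfloor\frac n{2wk}\Big\rfloor,\qquad p=2\epsilon\,2^{wk}.
\]
Since $w\le2\kappa$, we have $k\ge1800$ and $k\ge\ell/(8\kappa)$. Since $wk\le\ell/2\le n/2$, we have $b\ge1$, $n/4\le wbk\le n/2$ and $p\le2\sqrt\epsilon\le1$.

Form $w$ groups, each consisting of $b$ blocks of $k$ qubits. The random target $\rho$ has an independent quadratic phase state on every block, and a uniform basis state $\ket y$ on the remaining qubits. Let $\rho_j$ be its state on group $j$.

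Let $\nu$ be the following distribution on the Pauli operators of one group. Choose a uniform block, and act on it by a uniform element of $\cP_k$ with nonzero shift. The support of $\nu$ has size $L\le2b4^k$. With probability $p$, the distribution $D$ outputs
\[
P^{(1)}\otimes\dots\otimes P^{(w)}\otimes Z^x,
\]
where the $P^{(j)}\sim\nu$ and the uniform string $x$ are independent. Otherwise it outputs $X$ on one fixed qubit of $\ket y$, a measurement on which $f_\rho$ vanishes. Thus $u_\rho=f_\rho$ on the support of $D$, and
\[
\|u_\rho\|_D^2=p\,2^{-wk}=2\epsilon>\epsilon+2\tau .
\]

\emph{One group.}
Let $v_j(P)=2^k\nu(P)f_{\rho_j}(P)$, and take $z$ with $\|z\|_\infty\le1$. Then $v_j\cdot z$ is the average of $b$ independent variables, one per block. Each has the form
\[
\xi=\frac1{2^k-1}\sum_{a\ne0}g(P_a(q))\in[-1,1]
\]
for an odd $g:\cP_k\to[-1,1]$. Theorem~\ref{thm:tail} with $s=k/2-5$ gives $\Pr[|\xi|>1/16]\le2^{-k^2/10}$.

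If $|v_j\cdot z|>1/8$, then more than $b/16$ of these variables exceed $1/16$ in absolute value. This has probability at most $2^b2^{-bk^2/160}\le2^{-bk^2/200}$. For $t=bk^2/600$ we conclude that $\ex|v_j\cdot z|^t\le2\cdot8^{-t}$. Also $\log(2L)\le3bk\le t$. So Lemma~\ref{lem:tensor} applies with $L\theta\le4^{-t}$.

\emph{All groups.}
Fix $g:\cP_n\to[-1,1]$ and condition on $y$. Then $\inn{g,u_\rho}_D=2\epsilon\Phi$, where $\Phi$ is the sum in Lemma~\ref{lem:tensor} for
\[
G(P^{(1)},\dots,P^{(w)})=\ex_x\big[(-1)^{x\cdot y}\,g(P^{(1)}\otimes\dots\otimes P^{(w)}\otimes Z^x)\big].
\]
Hence $\ex|\Phi|^t\le4^{-tw}$. As $2\epsilon\,2^{-w}\le\tau$, Markov's inequality gives
\[
\Pr\big[|\inn{g,u_\rho}_D|>\tau\big]\le\Pr\big[|\Phi|>2^{-w}\big]\le2^{-tw}\le2^{-nk/2400}.
\]
Lemma~\ref{lem:sq} and $k\ge\ell/(8\kappa)$ finish the proof.
\end{proof}

For $\epsilon=1/n$ and $\tau=\epsilon/8$, this family has all the properties requested in the open question of \cite{GL}. It contains $2^{\Omega(n\log n)}$ states, each with $\|f_\rho\|_D^2=2/n$. States with different strings $y$ give orthogonal functions, so the average correlation is at most $2^{-n/2}$.

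\section{SQ learners for stabilizer states}\label{sec:upper}

\subsection{A matching learner for uniform Pauli measurements}

Our queries are built from Clifford conjugates of $\ket{+^n}\bra{0^n}$. Up to scaling, the Hermitian part of this matrix is a phase-point operator of the Wigner function in \cite{DGBR}. We first count the states on which it has a large expectation. Call a stabilizer state $\ket\psi$ \emph{$k$-good} if $|\inn{0^n|\psi}|=|\inn{+^n|\psi}|=2^{-(n-k)/2}$.

\begin{lemma}\label{lem:good}
For integers $1\le k\le n/2$, at least a $\frac16\,2^{-k^2-3k}$ fraction of stabilizer states are $k$-good.
\end{lemma}

\begin{proof}
Put $r=n-k$ and $m=n-2k$. Choose an $r$-dimensional subspace of $\F^n$, with a fixed linear parametrization $\iota$ by $\F^r$. Choose a symmetric binary $r\times r$ matrix $M$ whose kernel over $\F$ has dimension $k$, and a vector $y\in\F^r$. These choices give distinct stabilizer states
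\[
2^{-r/2}\sum_x\zeta(x)\ket{\iota(x)},\qquad\zeta(x)=i^{x^TMx}(-1)^{y\cdot x},
\]
where $x^TMx$ is evaluated modulo $4$.

From $\zeta(x+a)=\zeta(x)\zeta(a)(-1)^{x^TMa}$ we obtain $|\sum_x\zeta(x)|^2=2^r\sum_{a\in\ker M}\zeta(a)$. As $\zeta$ is a character on $\ker M$, this equals $0$ or $2^{r+k}$. By Parseval's identity it is nonzero for exactly $2^m$ values of $y$, and the corresponding states are $k$-good.

There are at least $2^{kr}$ choices of subspace and at least $2^{km}$ choices of kernel. Given the kernel, the matrices $M$ correspond to invertible symmetric binary $m\times m$ matrices. By \cite{Mac}, the number of these is
\[
2^{m(m+1)/2}\prod_{j=1}^{\lceil m/2\rceil}(1-2^{1-2j})\ge0.4\cdot2^{m(m+1)/2}.
\]
So there are at least $0.4\cdot2^{kr+km+m(m+3)/2}=0.4\cdot2^{n(n+3)/2-k^2-3k}$ good states, out of at most $2.4\cdot2^{n(n+3)/2}$.
\end{proof}

\begin{theorem}\label{thm:learnunif}
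Let $\tau=2^{s-3n/2}$ with $0\le s\le n/2-4$. Under $\Du$, every stabilizer state can be identified exactly from a fixed list of $O(n^2)\,2^{s^2+11s}$ queries of tolerance $\tau$.
\end{theorem}

\begin{proof}
Let $k=\lceil s\rceil+3\le n/2$. For a Clifford unitary $C$, the function $\gamma_C(P)=2^{n/2}\bra{0^n}CPC^\dagger\ket{+^n}$ has modulus one. Expanding $\rho$ in the Pauli basis gives
\[
\mu_C(\rho):=\ex_{P\sim\Du}[\gamma_C(P)f_\rho(P)]=2^{-n/2}\bra{0^n}C\rho C^\dagger\ket{+^n}.
\]
Say that $C$ \emph{separates} $\rho$ and $\rho'$ if $|\mu_C(\rho)-\mu_C(\rho')|\ge4\tau$. In that case the real or imaginary parts differ by more than $2\tau$. No answers to the two queries $\operatorname{Re}\gamma_C$ and $\operatorname{Im}\gamma_C$ are then valid for both states.

Let $C$ be uniformly random, and fix a stabilizer state $\rho$ and a Pauli operator $R$ with $R\rho R\ne\rho$. With probability at least $\frac16\,2^{-k^2-3k}$ the state $C\rho C^\dagger$ is $k$-good, and then $|\mu_C(\rho)|=2^{k-3n/2}\ge8\tau$.

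Condition on this good state. Then $CR\rho RC^\dagger$ is uniform among the other $2^n-1$ joint eigenstates of its stabilizer group. This holds because the Clifford unitaries fixing a stabilizer state act transitively on the other eigenstates: for $\ket{0^n}$, use invertible linear maps. All $2^n$ eigenstates are Pauli translates of the good state, so their squared amplitudes at $0^n$ lie in $\{0,2^{k-n}\}$. These sum to one, so only $2^{n-k}$ are nonzero. Hence $\mu_C(R\rho R)=0$ with conditional probability at least $1/2$, and
\begin{equation}\label{eq:sep}
\Pr_C\big[|\mu_C(\rho)-\mu_C(R\rho R)|\ge8\tau\big]\ge\tfrac1{12}\,2^{-k^2-3k}.
\end{equation}

Now take distinct stabilizer states $\rho,\rho'$. If their stabilizer groups agree up to signs, then $\rho'=R\rho R$ for some $R$, and \eqref{eq:sep} applies directly. Otherwise some stabilizer $R$ of $\rho'$ has $R\rho R\ne\rho$. Then $\mu_{CR}(\rho)=\mu_C(R\rho R)$ and $\mu_{CR}(\rho')=\mu_C(\rho')$. On the event in \eqref{eq:sep}, one of $C$ and $CR$ therefore separates the pair. Since $CR$ is also uniform, in both cases $C$ separates the pair with probability at least $\frac1{24}\,2^{-k^2-3k}$.

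There are $2^{O(n^2)}$ pairs. By a union bound, some list of $O(n^2)\,2^{k^2+3k}$ Clifford unitaries separates them all. The learner outputs the unique stabilizer state consistent with the answers. Finally, $k^2+3k\le s^2+11s+28$.
\end{proof}

Together with Corollary~\ref{cor:unif}, this proves Theorem~\ref{thm:main}.

\subsection{Learners for arbitrary distributions}

The first learner follows the classical method of searching a finite cover \cite{BI}. Its candidates are the states generated by sampled stabilizers, as in \cite{Roc}.

\begin{theorem}\label{thm:cover}
For every $D$ on $\cP_n$ and $0<\epsilon\le1$, we have $Q_D(\epsilon,\epsilon/8)\le(40/\epsilon)^n$.
\end{theorem}

\begin{proof}
Draw $T=\lceil6n/\epsilon\rceil$ operators from $D$, which costs no queries. Consider every set of at most $n$ operators, chosen from the samples and their negatives, that generates an abelian group $\mathcal H$ not containing $-I$. Each gives a candidate state $\sigma_{\mathcal H}=2^{-n}\sum_{P\in\mathcal H}P$. There are at most $(2eT/n)^n\le(40/\epsilon)^n$ candidates.

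Query $f_\sigma$ for each candidate $\sigma$, and output the one that minimizes the resulting estimate of $\|f_\sigma\|_D^2-2\inn{f_\sigma,f_\rho}_D$. Its loss exceeds that of the best candidate by at most $4\tau=\epsilon/2$.

Let $\cG$ be the stabilizer group of $\rho$. Let $\mathcal H_j$ be generated by the elements of $\cG$ that occur, up to sign, among the first $j$ samples. The loss of $\sigma_{\mathcal H_j}$ is $\Delta_j=D(\pm\cG\setminus\pm\mathcal H_j)$. This is also the probability that the next sample enlarges the group. The group grows at most $n$ times and $\Delta_j$ is nonincreasing, so $\ex\Delta_T\le n/(T+1)\le\epsilon/6$. With probability at least $2/3$, the candidate $\sigma_{\mathcal H_T}$ thus has loss at most $\epsilon/2$.
\end{proof}

Together with Theorem~\ref{thm:block}, this proves Theorem~\ref{thm:eps}. The last learner proves Theorem~\ref{thm:collapse}.

\begin{theorem}\label{thm:greedy}
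For every $D$ on $\cP_n$ and $0<\epsilon\le1$, a deterministic learner finds a stabilizer state of loss at most $\epsilon$ using at most $2^{n+3}/\epsilon$ nonadaptive queries of tolerance $\tau=\epsilon^2/64$.
\end{theorem}

\begin{proof}
Choose stabilizer groups $\cG_1,\dots,\cG_r$ of order $2^n$, for as long as possible, so that each set $\Omega_j=\pm\cG_j\setminus\bigcup_{i<j}\pm\cG_i$ has $D(\Omega_j)>\epsilon/8$. Then $r\le8/\epsilon$. For every stabilizer state $\sigma$, the part of $f_\sigma$ outside $\bigcup_j\Omega_j$ has squared norm at most $\epsilon/8$.

For each $j$ and each of the $2^n$ joint eigenvectors $\ket\phi$ of $\cG_j$, query $g_{j,\phi}(P)=1_{\Omega_j}(P)\bra\phi P\ket\phi$. Output any stabilizer state $\sigma$ for which all the answers are valid. Then $|\inn{f_\rho-f_\sigma,g_{j,\phi}}_D|\le2\tau$ for all $j$ and $\phi$.

The operators in $\Omega_j$ are diagonal in this eigenbasis. So $1_{\Omega_j}f_\rho=\sum_\phi\bra\phi\rho\ket\phi\,g_{j,\phi}$ is a convex combination of the queries, and so is $1_{\Omega_j}f_\sigma$. It follows that $\|1_{\Omega_j}(f_\rho-f_\sigma)\|_D^2\le4\tau$. The total loss is at most $4r\tau+4\cdot\epsilon/8\le\epsilon$.
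\end{proof}

\section{Discussion and open problems}

\paragraph{Intermediate tolerances.}
At inverse-polynomial error, the worst-case complexity is $2^{\omega(n)}$ for $\tau=\epsilon^{1+o(1)}$ and at most $2^n\operatorname{poly}(n)$ for $\tau=\epsilon^2/64$. We have not determined it in between. Do $2^{O(n)}$ queries suffice at $\tau=\epsilon^{1+\gamma}$ for every fixed $\gamma>0$? Theorem~\ref{thm:main} shows that this fails at exponentially small error.

\paragraph{Running time.}
Our upper bounds count only queries. At tolerance $2^{-3n/2}$ the learner of Theorem~\ref{thm:learnunif} makes $O(n^2)$ of them, but decodes the answers by exhaustive search. Can the decoding be done in polynomial time?

\end{document}
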